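# On the Dimension of Slack Variable Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with training errors can be reduced to the separable case by giving each point of the domain a coordinate of its own. Shawe-Taylor and Cristianini [19] identified this change of kernel with the soft margin algorithm. We ask how many coordinates such a reduction needs if it must absorb any $k$ errors of any linear classifier in $\mathbb{R}^d$. The VC dimension of the resulting class is $O(d+k)$, which suggests a few coordinates per error. We show instead that each error costs essentially a further copy of the input space: the worst case dimension, or sign-rank, is greater than $(k+1)(d-3k)$ and at most $(k+1)d+k$. This determines it to within an additive constant for each fixed $k$, and asymptotically for $k=o(d)$. The order remains $dk$ when $k$ is polynomial in $d$, and is within a factor $O(\log k)$ of $dk$ in all cases. The lower bounds hold for arbitrary feature maps, with no assumption of continuity or margin. Finally, we treat decision stumps, for which the order when $k\ge d$ is exactly $k+dk/\log k$.

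## 1 Introduction

A classifier that is wrong on a few training points can be repaired by enlarging the feature space. Each point receives a private coordinate, whose weight corrects the output at that point and nowhere else. The device was used in on-line learning by Klasner and Simon [16] and by Freund and Schapire [11]. Shawe-Taylor and Cristianini [19] wrote it as a map $x\mapsto(x,\Delta\delta_x)$ fixed before the data are seen, and showed that maximising the margin after this map is the quadratic soft margin algorithm. Their analysis rests on two properties of the repaired classifier: it separates the training set, and it agrees with the original classifier everywhere else.

This map adds as many dimensions as the domain has points, however few errors there are to repair. It is natural to ask for the smallest feature space with the same two properties when there are at most $k$ errors. This is a question about the dimension complexity [5], or sign-rank, of linear classifiers with $k$ exceptions.

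For a single fixed classifier on a large domain the answer is $2k+1$. The upper bound is the polynomial construction of Alon, Frankl and Rödl [1], and the lower bound follows from Alon, Moran and Yehudayoff [2]. Multiplying a linear function by such a polynomial gives $(2k+1)d$ for linear classifiers in $\mathbb{R}^d$. Related multiplicative upper bounds appear in Hatami *et al.* [14] and Göös *et al.* [13]. From below, the VC dimension yields only a bound of order $d+k$.

Sign-rank is known to increase under intersection [7], and Bun and Juvekar [6] have recently shown that the increase can be exponential. Those results combine two complex classifiers, whereas here one of the two is a list of $k$ points. Frick, Hosseini and Vasileuski [12] used topology to determine the sign-rank of Gap Hamming Distance up to lower order terms. We know of no earlier lower bound for the present problem beyond order $d+k$.

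In this paper we show that the cost of exceptions is multiplicative, with factor $k+1$ when $k=o(d)$. In particular, a single exception raises the worst case dimension from $d$ to between $2d-5$ and $2d+1$. We then extend the order $dk$ to every polynomial range of $k$. For superpolynomial $k$ our bounds differ by a factor $O(\log k)$, and we do not close this gap. We do obtain the exact order for decision stumps for all $k\ge d$, and there the logarithmic saving is real.

We write $X$ for a finite domain, $N$ for its size, and $\mathcal H$ for a class of functions from $X$ to $\{-1,1\}$. The unit sphere of $\mathbb{R}^d$ is $\mathbb S^{d-1}$, with the uniform probability measure. Throughout, $k\ge1$ and $\kappa=k+1$.

**Definition 1.1** *A map $\phi:X\to\mathbb{R}^n$* linearises *$\mathcal H$ if for every $h\in\mathcal H$ there is $v\in\mathbb{R}^n$ with $h(x)\langle v,\phi(x)\rangle>0$ for all $x\in X$. The least such $n$ is the* sign-rank *$\mathrm{sr}(\mathcal H)$. We denote by $\mathcal H^{[k]}$ the class of functions that differ from some member of $\mathcal H$ on at most $k$ points, and put*

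$$n(d,k)=\sup\{\mathrm{sr}(\mathcal H^{[k]}) : X \text{ finite},\ \mathrm{sr}(\mathcal H)\le d\}.$$

## 2 Finite Dimensional Embeddings

Some restriction on the domain is necessary. On an uncountable domain any $h$ is constant on an uncountable set $Y$. Making a point of $Y$ an exception isolates its image from the images of the other points of $Y$. These images therefore form an uncountable discrete set, which no separable Hilbert space contains. We work with finite domains and seek bounds that do not depend on their size.

If $\mathcal H$ has two distinct members and $N\ge\kappa$, then $\mathcal H^{[k]}$ shatters $\kappa$ points. Hence $n(d,k)\ge\kappa$. Shattering cannot give much more. If $\mathrm{sr}(\mathcal H)\le d$, then by Sauer's lemma the number of patterns of $\mathcal H^{[k]}$ on $m=5(d+k)$ points is at most

$$(em/d)^d(em/k)^k\le(10e)^{d+k}<2^m .$$

So the VC dimension is less than $5(d+k)$.

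The following construction nearly halves the bound $(2k+1)d$. As in [14, 13], a single large term is made to decide the sign. We order the domain, and use one copy of the original features for each interval between exceptions and one scalar feature for each exception.

**Theorem 2.1** *If $\phi:X\to\mathbb{R}^d$ linearises $\mathcal H$, then $k(d+1)$ coordinates can be appended to $\phi$ so that it linearises $\mathcal H^{[k]}$. Hence $n(d,k)\le(k+1)d+k$.*

**Proof**: Since $X$ is finite, there is a $B$ such that each $h\in\mathcal H$ has a function $f=\langle v,\phi\rangle$ with $1\le hf\le B$ on $X$. Write $X=\{x_1,\dots,x_N\}$, let $\sqrt L=\kappa(B+1)$, and put $t(x_i)=L^i$. The features are

$$t^{2j}\phi\quad(0\le j\le k),\qquad t^{2j-1}\quad(1\le j\le k).$$

Let the exceptions have indices $e_1<\dots<e_r$, where $r\le k$. Define monomials in $t$ by $m_0=1$ and

$$m_{2j}=m_{2j-2}\,t^2L^{-2e_j},\qquad m_{2j-1}=m_{2j-2}\,t\,L^{1/2-e_j}.$$

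The function

$$F=f\sum_{j=0}^r m_{2j}-\sum_{j=1}^r h(x_{e_j})\,m_{2j-1}$$

is a linear combination of the features. Fix $x_i$ and let $\mu=\max_j m_{2j}(x_i)$. At this point

$$m_{2j}/m_{2j-2}=L^{2(i-e_j)},\qquad m_{2j-1}=L^{1/2-|i-e_j|}\max\{m_{2j-2},m_{2j}\}.$$

If $i\ne e_j$, this gives $m_{2j-1}\le\mu/\sqrt L$. If $i=e_j$, the even monomials increase up to $m_{2j-2}=m_{2j}$ and then decrease, so $m_{2j-1}=\mu\sqrt L$.

At a point that is not an exception we therefore have $hF\ge\mu(1-k/\sqrt L)>0$. At an exception we have $hF\le\mu(\kappa B+k/\sqrt L-\sqrt L)<0$. ■

Like the embedding of [19], this is a change of kernel. Writing $w=t(x)t(x')$, it replaces $K(x,x')$ by

$$K(x,x')\sum_{j=0}^k w^{2j}+\sum_{j=1}^k w^{2j-1}.$$

Its margin is very small, so the saving is in dimension only. We now show that little more can be saved, however small the margin is allowed to be.

## 3 Isotropic Position

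We call a map $z:X\to\mathbb S^{n-1}$ *isotropic* if $\frac1N\sum_x z(x)z(x)^\top=I/n$. We quote the following result of Forster.

**Theorem 3.1** *[10] Let $N\ge n$, and suppose that any $n$ of the vectors $\phi(x)\in\mathbb{R}^n$, $x\in X$, are linearly independent. Then there is an invertible matrix $A$ such that $x\mapsto A\phi(x)/\|A\phi(x)\|$ is isotropic.*

The finitely many strict inequalities of Definition 1.1 survive a small perturbation of $\phi$. Hence a class with sign-rank at most $n$, where $n\le N$, has an isotropic linearisation in $\mathbb{R}^n$.

The idea of the lower bound is that a unit linear functional must be small on any tight cluster of feature vectors on which it changes sign. This happens on the clusters cut by the decision boundary. By placing exceptions we can make it happen on $k$ further clusters of our choice. As a result, the feature vectors near the boundary nearly miss $k+1$ dimensions.

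**Lemma 3.2** *Let $z:X\to\mathbb S^{n-1}$ be an isotropic linearisation of $\mathcal H^{[k]}$, where $n\ge\kappa$, and let $0<\epsilon\le1/(2\kappa\sqrt n)$. Suppose $X$ is partitioned into at most $\epsilon^2N$ clusters, each with an image of diameter at most $\epsilon$. Let $h\in\mathcal H$, let $\pi$ be a probability distribution on $X$, and let $b$ be the total probability of the clusters on which $h$ is constant. Then the $\kappa$ smallest eigenvalues of $\rho=\mathbb E_\pi zz^\top$ have sum at most*

$$4\kappa^3n(\epsilon^2+b).$$

**Proof**: Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\rho$, and let $\Pi$ be the orthogonal projection onto the span of the first $k$ eigenvectors. Let $X'$ be the union of the clusters with at least two points, so that $|X\setminus X'|\le\epsilon^2N$.

Among the vectors $\Pi z(x)$, $x\in X'$, choose a basis $\Pi z(p_1),\dots,\Pi z(p_r)$ of their span with the largest possible volume. Here $r\le k$. By Cramer's rule, each $\Pi z(x)$ with $x\in X'$ is a combination of this basis with coefficients in $[-1,1]$.

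In each cluster that contains some $p_i$ and on which $h$ is constant, change the value of $h$ at one point. The new function lies in $\mathcal H^{[k]}$. Let $v$ be a unit vector realising it. On any cluster where the new function takes both values, $\langle v,z\rangle$ takes both signs and varies by at most $\epsilon$, so $|\langle v,z\rangle|\le\epsilon$. This applies to the clusters of the $p_i$ and to every cluster on which $h$ was not constant. Thus

$$|\langle v,z(p_i)\rangle|\le\epsilon\quad(1\le i\le r),\qquad v^\top\rho v\le\epsilon^2+b.$$

Put $w=\|v-\Pi v\|$. The first inequality gives $|\langle v,\Pi z(p_i)\rangle|\le\epsilon+w$, and hence $|\langle v,z(x)\rangle|\le w+k(\epsilon+w)$ for all $x\in X'$. By isotropy,

$$\frac1n=\frac1N\sum_x\langle v,z(x)\rangle^2\le(\kappa w+k\epsilon)^2+\epsilon^2\le\kappa^2(w+\epsilon)^2.$$

It follows that $w\ge1/(2\kappa\sqrt n)$. Since $\lambda_\kappa w^2\le v^\top\rho v$, we obtain $\lambda_\kappa\le4\kappa^2n(\epsilon^2+b)$, and the result follows. ■

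## 4 Linear Classifiers

In this section $d\ge3$ and $n=n(d,k)$, which is finite by Theorem 2.1. For a function $g$ from $\mathbb S^{d-1}$ to the symmetric $n\times n$ matrices we write $\|g\|^2=\mathbb E\,\mathrm{tr}(g(x)^2)$. Let $(T_tg)(u)$ be the average of $g$ over the set $\{x:\langle u,x\rangle=t\}$. Thus $T_0$ averages over the decision boundary of the classifier $u$.

**Proposition 4.1** *For every $\delta\in(0,1)$ there is a Borel map $z:\mathbb S^{d-1}\to\mathbb S^{n-1}$ such that $g=zz^\top$ satisfies*

$$\mathbb E g=I/n,\qquad (n-\kappa)\,\|T_0g\|^2\ge1-\delta.$$

*In particular $n>\kappa$.*

**Proof**: Choose $\epsilon>0$ with $16\kappa^3n\epsilon^2\le\delta$. This also meets the condition on $\epsilon$ in Lemma 3.2. Partition $\mathbb S^{n-1}$ into a finite number $M$ of sets of diameter at most $\epsilon$, and let $\eta=\epsilon^2/(2dM)$.

The sphere $\mathbb S^{d-1}$ can be partitioned into Borel cells of equal measure and arbitrarily small diameter [9]. Take such a partition with $N\ge\max\{n,M/\epsilon^2\}$ cells, each of diameter at most $\eta$. Let $X$ contain one representative from each cell. Let $\mathcal H$ consist of the functions $h_u=\mathrm{sign}\langle u,\cdot\rangle$, for $u$ orthogonal to no point of $X$.

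Take an isotropic linearisation $z$ of $\mathcal H^{[k]}$ in $\mathbb{R}^n$ and extend it to be constant on each cell. Then $\mathbb E g=I/n$. The partition of $\mathbb S^{n-1}$ divides $X$ into at most $M$ clusters. Moreover $(T_0g)(u)=\mathbb E_{\pi_u}zz^\top$, where $\pi_u$ is the law of the representative of a uniform point of $u^\perp\cap\mathbb S^{d-1}$. Let $b(u)$ be the quantity $b$ of Lemma 3.2 for $h_u$ and $\pi_u$. It is defined for almost every $u$.

We claim that $\mathbb E\,b(u)\le\epsilon^2$. Every $x$ in the support of $\pi_u$ has $|\langle u,x\rangle|\le\eta$. So if a cluster $C$ contributes to $b(u)$, then either $u$ or $-u$ lies in

$$U_C=\Big\{u\in\mathbb S^{d-1}:0<\min_{x\in C}\langle u,x\rangle\le\eta\Big\}.$$

Let $K$ be the convex set of points $y$ in the unit ball with $\langle y,x\rangle\ge0$ for all $x\in C$. For $u\in U_C$, the segment from $0$ to $u$ lies in $K$ and within distance $\eta$ of its boundary. The part of a convex body within $\eta$ of its boundary has volume at most $\eta$ times the surface area. By convexity the surface area of $K$ is at most that of the unit ball, which is $d$ times the volume of the ball. Hence $U_C$ has measure at most $d\eta$. Summing over clusters and signs gives $\mathbb E\,b(u)\le2Md\eta=\epsilon^2$, as claimed.

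Let $\theta(u)$ be the sum of the $\kappa$ smallest eigenvalues of $(T_0g)(u)$. By Lemma 3.2, $\mathbb E\theta\le8\kappa^3n\epsilon^2\le\delta/2$. The other $n-\kappa$ eigenvalues have sum $1-\theta$, so the Cauchy–Schwarz inequality gives

$$(n-\kappa)\,\mathrm{tr}\big((T_0g)(u)^2\big)\ge(1-\theta(u))^2\ge1-2\theta(u).$$

Taking expectations completes the proof. ■

It remains to bound $\|T_0g\|$ from above. The spectrum of $T_0$ was used in communication complexity by Klartag and Regev [15]. We combine it with positivity, in the manner of the linear programming bounds for spherical codes [8].

We need the following standard facts [3]. Let $\xi$ be one coordinate of a uniform point on $\mathbb S^{d-2}$, so that

$$\mathbb E\,\xi^{2j}=\frac{1\cdot3\cdots(2j-1)}{(d-1)(d+1)\cdots(d+2j-3)}.\tag{1}$$

The operator $T_t$ multiplies spherical harmonics of degree $m$ by the normalised Gegenbauer polynomial

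$$P_m(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\xi\big)^m.\tag{2}$$

For a unit vector $x$, the function $y\mapsto P_m(\langle x,y\rangle)$ is itself a spherical harmonic of degree $m$.

Expand the function $g$ of Proposition 4.1, entry by entry, into harmonics $g_m$ of degree $m$, and put $c_m=n\|g_m\|^2$. Since $g_0=I/n$ and $\mathrm{tr}(g^2)=1$,

$$c_0=1,\qquad\sum_m c_m=n.\tag{3}$$

The product of two positive semidefinite matrices has nonnegative trace. Therefore

$$\psi(t):=\sum_m c_mP_m(t)=n\,\mathbb E\,\mathrm{tr}(g\,T_tg)\ge0\qquad(-1\le t\le1).\tag{4}$$

The series converges uniformly, since $|P_m|\le1$. Finally, Proposition 4.1 says that

$$\Psi:=\sum_m c_mP_m(0)^2\ge\frac{(1-\delta)\,n}{n-\kappa}.\tag{5}$$

**Theorem 4.2** *For all $d\ge3$ and $k\ge1$,*

$$(k+1)(d-3k)<n(d,k)\le(k+1)d+k.$$

**Proof**: The upper bound is Theorem 2.1. Put

$$\alpha=\mathbb E\xi^2=\frac1{d-1},\qquad\beta=\mathbb E\xi^4=\frac3{d^2-1}\le\alpha.$$

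By (2), $P_m(0)=0$ for odd $m$ and $P_{2j}(0)=(-1)^j\mathbb E\xi^{2j}$. The even moments decrease with $j$, so $-\alpha\le P_m(0)\le\beta$ for all $m\ge1$. Equivalently,

$$P_m(0)^2\le\alpha\beta-(\alpha-\beta)P_m(0).$$

Multiply by $c_m$ and sum over $m\ge1$. By (3) and (4) we have $\sum_{m\ge1}c_mP_m(0)\ge-1$, and so

$$\Psi-1\le\alpha\beta(n-1)+\alpha-\beta=\alpha\big(1+\beta(n-d)\big).$$

Combining this with (5) and letting $\delta\to0$ gives

$$\frac{\kappa}{n-\kappa}\le\frac{1+\beta(n-d)}{d-1},\qquad\text{that is,}\qquad n\ge\kappa d-\beta(n-\kappa)(n-d).$$

If $n\ge\kappa d$ there is nothing to prove. Otherwise $0<n-\kappa<\kappa(d-1)$ and $n-d<k(d-1)$. Since $\beta(d-1)^2<3$, we conclude that $n>\kappa d-3\kappa k$. ■

Thus $n(d,k)=(1+o(1))(k+1)d$ whenever $k=o(d)$. The case $k=1$ can be stated for matrices, by taking one row for each choice of classifier and exception.

**Corollary 4.3** *Changing at most one entry in each row of a sign matrix of sign-rank at most $d$ leaves the sign-rank at most $2d+1$. For every $d\ge3$ there is such a matrix, and such a change, for which the sign-rank becomes at least $2d-5$.*

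### 4.1 Larger numbers of exceptions

The lower bound of Theorem 4.2 is empty once $k\ge d/3$. Its proof used (4) only at $t=0$. Using (4) on the whole interval lets us go much further.

**Theorem 4.4** *For all $d\ge3$, $k\ge1$ and every integer $s\ge1$,*

$$n(d,k)\ge\min\left\{\Big(\frac{d-1}{4s}\Big)^{s},\ \frac{(k+1)(d-1)}{12(s+1)}\right\}.$$

**Proof**: Put $\sigma=2s/(d-1)$. We may assume that $n\le(2\sigma)^{-s}$.

Applying $T_0$ to $y\mapsto P_m(\langle x,y\rangle)$ and evaluating at a point orthogonal to $x$ gives $\mathbb E P_m(\xi)=P_m(0)^2$. Hence $\Psi=\mathbb E\psi(\xi)$.

Let $\zeta$ be one coordinate of a uniform point on $\mathbb S^{d-1}$. Harmonics of positive degree have mean zero, so $\mathbb E\psi(\zeta)=c_0=1$. The law of $\zeta$ has density

$$\frac{\sqrt{1-t^2}}{\mathbb E\sqrt{1-\xi^2}}\ge1-t^2$$

with respect to the law of $\xi$. Since $\psi\ge0$, it follows that $1\ge\mathbb E[(1-\xi^2)\psi(\xi)]$, that is,

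$$\Psi-1\le\mathbb E[\xi^2\psi(\xi)].\tag{6}$$

We next replace $\psi$ by a polynomial. By (1), $(\mathbb E\xi^{2s})^{1/s}\le\sigma$. The quantity raised to the power $m$ in (2) has squared modulus at most $\min\{1,t^2+\xi^2\}$. So for $m\ge2s$, Minkowski's inequality gives

$$|P_m(t)|\le\mathbb E(t^2+\xi^2)^s\le(t^2+\sigma)^s.$$

The polynomial

$$q(t)=\sum_{m<2s}c_mP_m(t)+n(t^2+\sigma)^s$$

has degree $2s$ and, by (3), satisfies $0\le\psi\le q\le\psi+2n(t^2+\sigma)^s$ on $[-1,1]$. Using Minkowski's inequality again, together with $\Psi\ge c_0=1$, we get

$$\mathbb E q(\xi)\le\Psi+2n(2\sigma)^s\le3\Psi.\tag{7}$$

The orthonormal polynomials of $\xi$ satisfy $tp_j=a_{j+1}p_{j+1}+a_jp_{j-1}$, where [20]

$$a_1^2=\frac1{d-1},\qquad a_j^2=\frac{j(j+d-4)}{(2j+d-3)(2j+d-5)}\le\frac j{d-1}\quad(j\ge2).$$

The zeros of $p_{s+2}$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $a_1,\dots,a_{s+1}$. Their squares are therefore at most $4(s+1)/(d-1)$. These zeros lie in $(-1,1)$, and Gauss quadrature at them has positive weights and is exact up to degree $2s+3$. Applying it to $t^2q$ and to $q$ gives

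$$\mathbb E[\xi^2q(\xi)]\le\frac{4(s+1)}{d-1}\,\mathbb E q(\xi).$$

With (6) and (7) this yields $1-1/\Psi\le12(s+1)/(d-1)$. Using (5) and letting $\delta\to0$, we obtain $\kappa/n\le12(s+1)/(d-1)$. ■

**Corollary 4.5** *For each $A\ge1$ there is $c_A>0$ such that $n(d,k)\ge c_A(k+1)d$ whenever $k+1\le d^A$.*

**Proof**: Take $s=\lceil A\rceil+2$. For all sufficiently large $d$, the first term of the minimum exceeds $d^{A+1}\ge\kappa d$. For the finitely many other values of $d$, use $n(d,k)\ge\kappa$. ■

## 5 Decision Stumps

We now restrict the classifiers to the stumps $\pm\mathrm{sign}(x_i-\vartheta)$ on a finite set $X\subset\mathbb{R}^d$, where $\vartheta$ is not a value of $x_i$ on $X$. Let $n_{\rm st}(d,k)$ be the largest sign-rank of such a class with $k$ exceptions. Since $x\mapsto(x,1)$ linearises the stumps,

$$\kappa\le n_{\rm st}(d,k)\le n(d+1,k).$$

For the lower bound we use entropy in place of harmonics, following Nayak's argument for quantum random access codes [18]. For a positive semidefinite matrix $\rho$ of trace one, let $S(\rho)=-\mathrm{tr}(\rho\ln\rho)$. Suppose that $x_1,\dots,x_d$ are independent random variables with finite ranges, and that $\rho_x$ are such matrices, with mean $\bar\rho$. Then

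$$\sum_{i=1}^d\Big(S(\bar\rho)-\mathbb E\,S\big(\mathbb E[\rho_x\mid x_i]\big)\Big)\le S(\bar\rho).\tag{8}$$

This is the superadditivity of Holevo information over independent inputs, a standard consequence of strong subadditivity [17].

**Proposition 5.1** *The number $n=n_{\rm st}(d,k)$ satisfies $n\ln n\ge(k+1)d$.*

**Proof**: Take a small $\epsilon>0$ and partition $\mathbb S^{n-1}$ into $M$ sets of diameter at most $\epsilon$. Let $X=\{1,\dots,\ell\}^d$, with $\ell\ge\max\{n,M/\epsilon^2\}$. Take an isotropic linearisation $z$ in $\mathbb{R}^n$ of the stumps with $k$ exceptions, and form the clusters as before.

Fix a coordinate $i$. For each $j\le\ell$, apply Lemma 3.2 to $h=\mathrm{sign}(x_i-j-\frac12)$ and the uniform distribution on $\{x:x_i=j\}$. Denote the resulting matrix by $\rho_{ij}$. A cluster can contribute to $b$ only if the largest value of $x_i$ on it is $j$. Hence $b=0$ for all but at most $M$ values of $j$.

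It follows that the sum $\theta_j$ of the $\kappa$ smallest eigenvalues of $\rho_{ij}$ has average at most $8\kappa^3n\epsilon^2$. For small $\epsilon$ this forces $n>\kappa$. Splitting the eigenvalues into the $\kappa$ smallest and the rest gives

$$S(\rho_{ij})\le\ln(n-\kappa)+\theta_j\ln\kappa-\theta_j\ln\theta_j-(1-\theta_j)\ln(1-\theta_j).$$

By concavity, the average over $j$ is at most $\ln(n-\kappa)+o(1)$ as $\epsilon\to0$.

Now apply (8) with $x$ uniform on $X$ and $\rho_x=z(x)z(x)^\top$, so that $\bar\rho=I/n$. In the limit $\epsilon\to0$ we obtain

$$\frac{d\kappa}n\le d\ln\frac n{n-\kappa}\le\ln n.\qquad■$$

For the upper bound we need to separate $k$ given points using only about $\log_2k$ coordinates. The next lemma is a form of the duality between assignments and power diagrams [4].

**Lemma 5.2** *Let $G$ be a finite index set, and let the reals $y_l(x)$, for $l\in G$ and $x\in X$, be linearly independent over $\mathbb Q$. For $J\subseteq G$ put $y_J=\sum_{l\in J}y_l$. If $E\subseteq X$ and $|E|\le2^{|G|}$, then there are reals $a_J$ such that, for each $x\in X$, the quantity $a_J+y_J(x)$ has a unique maximiser $J(x)$, and $x\mapsto J(x)$ is injective on $E$.*

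**Proof**: See Appendix A. ■

**Theorem 5.3** *For all $d\ge1$ and $k\ge2$,*

$$\max\left\{k+1,\ \frac{(k+1)d}{\ln((k+1)d)}\right\}\le n_{\rm st}(d,k)\le12k\left\lceil\frac d{\log_2(2k)}\right\rceil.$$

*In particular $n_{\rm st}(d,k)=\Theta(k+dk/\log k)$ for $k\ge d$, with absolute constants.*

**Proof**: The lower bound follows from Proposition 5.1 and $n_{\rm st}(d,k)\ge\kappa$.

For the upper bound let $r=\lceil\log_2k\rceil+1$, so that $k\le2^{r-1}<2k$. Divide the coordinates into $\lceil d/r\rceil$ groups of size $r$, adding dummy coordinates if necessary. Perturb the coordinates of the points to numbers $y_l(x)$ that are linearly independent over $\mathbb Q$, preserving all strict inequalities. Every stump on $X$ then has the form $\pm\mathrm{sign}(y_i-\vartheta)$.

Let $\tau:X\to\{1,\dots,N\}$ be a bijection and let $L>1$ be large. The features are

$$L^{y_J(x)}\,\tau(x)^j,\qquad J\text{ a subset of a single group},\quad j\in\{0,1,2\}.$$

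There are at most $3\cdot2^r\lceil d/r\rceil$ of them, which is within the stated bound.

Consider a stump $\pm\mathrm{sign}(y_i-\vartheta)$ and a set $E$ of at most $k$ exceptions. Let $G$ consist of the other $r-1$ coordinates in the group of $i$, and apply Lemma 5.2. Put $q_J(x)=(\tau(x)-\tau(e))^2-\frac12$ if $J=J(e)$ for some $e\in E$, and $q_J=1$ otherwise. The function

$$F(x)=\pm\big(L^{y_i(x)-\vartheta}-1\big)\sum_{J\subseteq G}L^{a_J+y_J(x)}q_J(x)$$

is a linear combination of the features, because $J\cup\{i\}$ lies in a single group.

For large $L$ the sum has the sign of $q_{J(x)}(x)$. This number is never zero, and it is negative exactly when $x\in E$. So $F$ has the required signs. There are finitely many choices of stump and exception set on $X$, so one value of $L$ serves for all of them. ■

**Corollary 5.4** *There is an absolute constant $c>0$ such that, for all $d,k\ge1$,*

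$$\frac{c\,(k+1)d}{\ln(k+1)}\le n(d,k)\le(k+1)d+k.$$

**Proof**: If $\kappa\le d$, use Corollary 4.5 with $A=1$. If $d=1$, use $n(d,k)\ge\kappa$. Otherwise $\kappa>d\ge2$, and Theorem 5.3 gives

$$n(d,k)\ge n_{\rm st}(d-1,k)\ge\frac{\kappa(d-1)}{2\ln\kappa}.\qquad■$$

The saving in Theorem 5.3 comes from exponentiating each coordinate, which preserves stumps but not general hyperplanes. Corollary 4.5 rules out such a saving for general linear classifiers when $k$ is polynomial in $d$. We conjecture that $n(d,k)=\Theta(dk)$ for all $d$ and $k$. By Theorem 5.3, a proof would have to use hyperplanes that are not parallel to the axes.

## Appendix A

**Proof of Lemma 5.2**: By enlarging $E$, and adding new points with rationally independent coordinates if necessary, we may assume that $|E|=2^{|G|}$. Choose a bijection $J\mapsto e_J$ from the subsets of $G$ to $E$ that maximises $\sum_Jy_J(e_J)$. Different bijections sum different sets of the numbers $y_l(e)$. By linear independence, the maximiser is therefore unique.

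Form the complete directed graph on the subsets of $G$, and give the edge from $J$ to $J'\ne J$ the length

$$y_J(e_J)-y_{J'}(e_J).$$

The length of a directed cycle is the amount by which the sum decreases when the points are reassigned along that cycle. Every cycle therefore has positive length. This remains true after a sufficiently small $\gamma>0$ is subtracted from every edge length.

Let $a_J$ be the shortest path distance to $J$ from a fixed vertex, using the reduced lengths. For $J'\neq J$ the triangle inequality gives

$$a_{J'}+y_{J'}(e_J)\le a_J+y_J(e_J)-\gamma.$$

Thus $J$ is the unique maximiser at $e_J$. A sufficiently small generic perturbation of the $a_J$ preserves this and removes all ties at the other points of $X$. ■
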